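\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mad}{\operatorname{mad}}

\title{Hit or Flop:\\ Harmonic-Mean and Cut Conditions for the Global Stability of Adoption Coupled with Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ruf, Paarporn and Par\'e coupled SIS product adoption with consensus opinion dynamics. They showed that the none-adopt (``flop'') state is globally stable when the drop rate of every node exceeds its largest adoption rate. Under their hypotheses, which include a strongly connected opinion graph and adoption feedback at every node, we replace this nodewise maximum by a harmonic mean weighted by social influence. In undirected networks with uniform parameters, the maximum degree in their condition can then be replaced by the maximum average degree of a subgraph. For exceptional products the new condition is necessary and sufficient for stability to hold under all subdivisions of the subpopulations and all opinion graphs with the given centralities. For the same products, a cut condition is necessary and sufficient for the all-adopt (``hit'') state to be globally stable under all opinion graphs with the given centralities. We also remove the symmetry requirements from the known bounded confidence results.
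\end{abstract}

\section{Introduction}

Whether a product spreads depends on who is seen using it and on what people say about it. Ruf, Paarporn and Par\'e \cite{rpp}, building on \cite{rppe}, describe both effects with two network layers. Adoption follows an SIS process whose rates depend on opinion, and opinion follows a consensus protocol driven by adoption. The main theorem of \cite{rpp} states that the product disappears if every node drops it faster than it could ever adopt it.

A single well-connected node is enough to violate that hypothesis. As noted in \cite[Remark 1]{rpp}, it is even stronger than the spectral condition for extinction of an ordinary SIS epidemic \cite{ly}. This paper shows that the coupled model is governed by a different quantity, which can be far smaller than the spectral radius. Consensus averages the enthusiasm of a hub with the reluctance of its neighbors, so a product needs a whole group that is receptive on average. The relevant average is the harmonic mean.

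Later work has extended the model to antagonistic opinions \cite{antag}. Stability has also been studied in other coupled models, with dissatisfied users \cite{alutto}, competing innovations \cite{compete}, or higher-order infection \cite{samadi}. For instance, the global extinction result of \cite{alutto} bounds a spectral radius at the most favorable opinions. We know of no earlier improvement of the global conditions of \cite{rpp} for their model.

Several ideas below come from other fields. Harmonic and arithmetic means decide whether a rare allele persists in Levene's model of migration and selection \cite{levene,burger}, in which fitness does not depend on the state of other sites. Maximizing a power mean of degrees over subgraphs was proposed by Veldt, Benson and Kleinberg \cite{vbk}, and hardness results for it are due to Chekuri and Torres \cite{ct}. Our cut condition is an analogue of the cohesion condition of Morris \cite{morris} for threshold contagion. The proofs use monotone systems theory \cite{smith}.

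The contributions are as follows, under the assumptions of Section~\ref{sec:model}.
\begin{itemize}
\item The flop is globally stable whenever a harmonic index $\cH$ is at most one (Theorem~\ref{th:flop}). This contains the global statement of \cite[Theorem 1]{rpp} and enlarges the admissible adoption rates by a factor that can be arbitrarily large.
\item For exceptional products, $\cH\le1$ is exactly the condition for stability under all subdivisions and all opinion graphs with given centralities (Theorem~\ref{th:conv}). The corresponding condition for the hit is exact without subdivision (Theorem~\ref{th:hit}).
\item Under bounded confidence, the nodewise conditions suffice for directed graphs and arbitrary positive feedback weights, a case left open in \cite{rpp}. For undirected graphs a weaker density condition suffices for the flop (Theorems~\ref{th:dir} and~\ref{th:undir}).
\end{itemize}
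The converses concern classes of opinion graphs. We do not claim that our conditions are necessary for one prescribed opinion graph.

\subsection{Notation}
We write $0_N$ and $1_N$ for the constant vectors, $1_S$ for the indicator vector of a set $S$ of nodes, $S^c$ for its complement, and $\mu(S)=\sum_{i\in S}\mu_i$. Vector inequalities are entrywise, and $u\ll v$ means $u_i<v_i$ for all $i$. The spectral radius is $\rho(\cdot)$ and the spectral abscissa is $\alpha(\cdot)$. For a simple graph $G$, $\mad(G)$ is the largest average degree of a subgraph.

\section{Model}\label{sec:model}

Each of $N$ subpopulations has an adoption level $x_i\in[0,1]$ and an opinion $o_i\in[0,1]$. The model of \cite{rpp} is
\begin{equation}\label{eq:model}
\begin{aligned}
\dot x_i&=f_i:=-\delta_ix_i(1-o_i)+(1-x_i)o_i\,b_i(x),\\
\dot o_i&=g_i:=\sum_{j\ne i}w^o_{ij}(o_j-o_i)+w_i^x(\gamma_ix_i-o_i),
\end{aligned}
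\end{equation}
where $b_i(x)=\beta_{ii}+\sum_{j\ne i}\beta_{ij}x_j$. The weights $\beta_{ij}\ge0$ define the adoption graph. The weights $w^o_{ij}\ge0$ define the opinion graph, whose Laplacian is $\cL$. Put $B=(\beta_{ij})$, $D=\operatorname{diag}(\delta_i)$, $W=\operatorname{diag}(w_i^x)$, $\Gamma=\operatorname{diag}(\gamma_i)$ and $\Omega_i(\tau)=b_i(\tau1_N)$. We abbreviate \eqref{eq:model} as $\dot z=F(z)$ with $z=(x,o)$. The cube $[0,1]^{2N}$ is forward invariant \cite[Proposition 1]{rpp}.

\begin{assumption}\label{as:pos}
For all $i$, $\delta_i,\beta_{ii},w_i^x>0$ and $\gamma_i\in(0,1]$.
\end{assumption}
\begin{assumption}\label{as:conn}
The opinion graph is strongly connected.
\end{assumption}
\begin{assumption}\label{as:edge}
Some $\beta_{ij}$ with $i\ne j$ is positive.
\end{assumption}
The first two assumptions are those of \cite[Theorem 1]{rpp}. The third is needed only at the boundary values $\cH=1$ and $\cC=1$ below. A product is \emph{exceptional} if $\gamma_i=1$ for all $i$.

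By Assumption~\ref{as:conn} there is a \emph{centrality vector} $\pi\gg0_N$, unique up to scale, with $\pi^T\cL=0$. Conversely, given $\pi\gg0_N$, an opinion graph is \emph{compatible} with $\pi$ if it is strongly connected and $\pi^T\cL=0$. Every connected undirected graph is compatible with $1_N$. Define the \emph{influence} and the \emph{adoption ratio} of node $i$ by
\begin{equation*}
\mu_i=\pi_iw_i^x\gamma_i,\qquad
r_i(x)=\frac{\gamma_ib_i(x)}{\delta_i}=:a_i+\sum_{j\ne i}c_{ij}x_j .
\end{equation*}

The flop $0_{2N}$ is \emph{globally stable} if it is Lyapunov stable and attracts $[0,1]^{2N}\setminus\{1_{2N}\}$. For an exceptional product, the hit $1_{2N}$ is globally stable if it is Lyapunov stable and attracts $[0,1]^{2N}\setminus\{0_{2N}\}$.

\section{Analysis}\label{sec:analysis}

Assumptions~\ref{as:pos}--\ref{as:edge} hold throughout this section. Proofs are given in the Appendix.

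For $x\in[0,1]^N\setminus\{0_N\}$, take the harmonic mean of the adoption ratios, weighted by the influence of the adopters:
\begin{equation}\label{eq:H}
h(x)=\frac{\sum_i\mu_ix_i}{\sum_i\mu_ix_i/r_i(x)},\qquad \cH=\sup_x h(x).
\end{equation}

\begin{theorem}\label{th:flop}
If $\cH\le1$, then the flop is globally stable. If $\cH<1$, this holds without Assumption~\ref{as:edge}.
\end{theorem}

The opinion graph enters only through $\pi$. To estimate $\cH$, let $c_i^*=\max_{j\ne i}c_{ij}$ and take the following maxima over nonempty sets $S$:
\begin{align*}
\cH^-&=\max_S\frac{\mu(S)}{\sum_{i\in S}\mu_i/r_i(1_S)},\\
\cH^+&=\max_S\frac{\mu(S)}{\sum_{i\in S}\mu_i/(r_i(1_S)+c_i^*)},\\
\cA&=\max_S\frac{\sum_{i\in S}\mu_ir_i(1_S)}{\mu(S)}.
\end{align*}
Thus $\cH^+$ differs from $\cH^-$ by granting each node one extra adopting neighbor, and $\cA$ uses the arithmetic mean.

\begin{proposition}\label{pr:bounds}
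It holds that
\begin{equation*}
\cH^-\le\cH\le\min\{\cH^+,\cA\},\qquad \cA\le\max_i\frac{\gamma_i\Omega_i(1)}{\delta_i}.
\end{equation*}
If $\mu_ic_{ij}=\mu_jc_{ji}$ for all $i\neq j$, then also
\begin{equation*}
\cA\le\min\{2\cH^-,\ \rho(\Gamma D^{-1}B)\}.
\end{equation*}
\end{proposition}

In particular, the hypothesis $\delta_i>\Omega_i(1)$ for all $i$ of \cite[Theorem 1]{rpp} implies $\cH<1$. The last bound answers the comparison with the SIS threshold in the symmetric case, since $\alpha(B-D)\le0$ is equivalent to $\rho(D^{-1}B)\le1$.

\begin{corollary}\label{co:sis}
If $\mu_ic_{ij}=\mu_jc_{ji}$ for all $i\ne j$ and $\alpha(B-D)\le0$, then the flop is globally stable.
\end{corollary}

Call a network \emph{uniform} if three conditions hold: the adoption graph is a simple undirected graph $G$ with weight $\beta$ on each edge; the parameters $\beta_{ii}=\beta_0$, $\delta_i=\delta$, $\gamma_i=\gamma$ and $w_i^x$ do not depend on $i$; and the opinion graph is undirected, with arbitrary weights. Evaluating $\cA$ gives the following.

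\begin{corollary}\label{co:mad}
In a uniform network the flop is globally stable if $\gamma(\beta_0+\beta\mad(G))\le\delta$.
\end{corollary}

\begin{remark}\label{re:tau}
Theorem 1 of \cite{rpp} also asserts that, for $\tau<1$, the condition $\delta_i>\Omega_i(\tau)$ gives convergence to the flop from $[0,\tau]^N\times[0,1]^N$. This is false as stated. Take $N=2$, $\delta_i=\gamma_i=1$, $\beta_{ii}=1/4$, $\beta_{12}=\beta_{21}=w^o_{12}=w^o_{21}=1$, $w_i^x=w$ and $\tau=1/2$, so that $\Omega_i(\tau)=3/4$. Since $F(0.8\cdot1_4)\ge0$, the box $[0.8,1]^4$ is forward invariant by Lemma~\ref{le:mono}. For $w=0$, the solution from $x=0_2$, $o=1_2$ enters $(0.8,1]^4$ in finite time. By continuity it also does so for small $w>0$, and it then stays in the box. Theorem~\ref{th:dir} proves convergence from $[0,\tau]^{2N}$ instead.
\end{remark}

\subsection{Behavior of Exceptional Products}

In this subsection $\gamma_i=1$ for all $i$. We fix $\pi$ and all parameters except the weights $w^o_{ij}$, and ask when stability holds for every compatible opinion graph.

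How finely a population is divided into nodes is a modeling choice. The \emph{$m$-fold subdivision}, $m\ge1$, replaces node $i$ by $m$ copies, each with the parameters $\delta_i,\beta_{ii},w_i^x,\gamma_i,\pi_i$. For $j\ne i$, each copy of $i$ observes each copy of $j$ with weight $\beta_{ij}/m$. Copies of the same node do not observe each other. Subdivision does not change the numbers $\Omega_i(1)$, so the condition of \cite{rpp} covers all subdivisions at once.

\begin{theorem}\label{th:conv}
Let the product be exceptional.
\begin{enumerate}
\item[(a)] If $\cH^->1$, then for some compatible opinion graph an open set of initial states does not converge to the flop.
\item[(b)] The flop is globally stable for every subdivision and every compatible opinion graph on it if and only if $\cH\le1$.
\end{enumerate}
If $\pi=1_N$, both statements remain true when only undirected opinion graphs are allowed.
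\end{theorem}

Without subdivision, Theorems~\ref{th:flop} and~\ref{th:conv}(a) locate the threshold up to one neighbor: $\cH^+\le1$ is sufficient and $\cH^-\le1$ is necessary. If $\beta_{ij}\le\epsilon\beta_{ii}$ for all $j\ne i$, then $\cH^+\le(1+\epsilon)\cH^-$.

The theorem also explains the condition of \cite{rpp}. If $\Omega_k(1)>\delta_k$ for one node $k$, then $h(1_N)>1$ once $\pi_k$ is large enough. So that condition is sharp, up to equality, when nothing is known about $\pi$.

For the hit, consider a set $S$ that resists while all other nodes have adopted, and let
\begin{equation}\label{eq:C}
\cC=\min_{S\ne\emptyset}\frac{\sum_{i\in S}\mu_ir_i(1_{S^c})}{\mu(S)}.
\end{equation}

\begin{theorem}\label{th:hit}
Let the product be exceptional. The hit is globally stable for every compatible opinion graph if and only if $\cC\ge1$. If $\pi=1_N$, this remains true when only undirected opinion graphs are allowed.
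\end{theorem}

Since $\cC\ge\min_i\beta_{ii}/\delta_i$, this contains the global part of \cite[Theorem 2]{rpp}. The two exact conditions differ in computational cost.

\begin{proposition}\label{pr:np}
For rational data, the conditions $\cA\le1$ and $\cC\ge1$ can each be decided by one minimum cut computation. For exceptional products, it is coNP-hard to decide whether $\cH\le1$. It is also coNP-hard to decide whether the flop is globally stable for every connected undirected opinion graph on the given nodes.
\end{proposition}

Table~\ref{tab} collects the conditions.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c}
State & \cite{rpp}, for all $i$ & Sufficient & Fails for some graph\\\hline
$0_{2N}$ & $\delta_i>\Omega_i(1)$ & $\cH\le1$ & $\cH^->1$, or $\cH>1$\\
 & & & after subdivision\\
$1_{2N}$ & $\beta_{ii}>\delta_i$ & $\cC\ge1$ & $\cC<1$
\end{tabular}
\caption{Global stability of an exceptional product over the opinion graphs compatible with $\pi$.}
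\label{tab}
\end{table}

\section{Bounded Confidence Model}

Under bounded confidence, the link from $j$ to $i$ is active only while $|o_i-o_j|$ is below a threshold. More generally, replace $w^o_{ij}$ in \eqref{eq:model} by any measurable $p_{ij}(t)\in[0,w^o_{ij}]$. Every Carath\'eodory or Filippov solution of the bounded confidence model solves such a system, with $p_{ij}=p_{ji}$ if the opinion graph is undirected. Only Assumption~\ref{as:pos} is used in this section.

Theorems 4 and 5 of \cite{rpp} require an undirected graph and the identities $w_i^x=\Omega_i(1)$ and $w_i^x=\delta_i$, respectively. None of these requirements is needed.

\begin{theorem}\label{th:dir}
Let $\sigma\in(0,1)$ and $\tau\in[0,1]$.
\begin{enumerate}
\item[(a)] If $\delta_i>\Omega_i(\tau)$ for all $i$ and $\sigma\le\tau$, then solutions from $[0,\sigma]^{2N}$ converge to $0_{2N}$.
\item[(b)] If $\gamma_i=1$ and $\Omega_i(\tau)>\delta_i$ for all $i$, and $\sigma\ge\tau$, then solutions from $[\sigma,1]^{2N}$ converge to $1_{2N}$.
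\end{enumerate}
In each case the equilibrium is exponentially stable, with constants independent of the weights $p_{ij}(t)$.
\end{theorem}

The choices $\tau=1$ and $\tau=0$ cover the domains $[0,1)^{2N}$ and $(0,1]^{2N}$ considered in \cite{rpp}. With symmetric weights, averaging over groups again helps.

\begin{theorem}\label{th:undir}
Let $p_{ij}(t)=p_{ji}(t)$. Suppose there is $\theta\in[0,1)$ such that, for all sets $S\ne\emptyset$ and $T$,
\begin{equation}\label{eq:ST}
\sum_{i\in S}w_i^x\frac{b_i(1_T)}{\delta_i}<(1-\theta)\,w^x(S)+\theta\,w^x(T).
\end{equation}
Then the flop is uniformly asymptotically stable on $[0,1)^{2N}$. In a uniform network, such a $\theta$ exists if $\beta_0+\beta\mad(G)<\delta$.
\end{theorem}

For $\theta=0$, condition \eqref{eq:ST} is the nodewise condition $\delta_i>\Omega_i(1)$.

\section{Examples}

\subsection{Hubs: The Impact of Density}
Consider a uniform network on a star with $10^4$ leaves, with $\delta=\gamma=1$ and $\beta_0=1/2$. The condition of \cite{rpp} requires $\beta<5\cdot10^{-5}$, and the SIS threshold is $\beta=5\cdot10^{-3}$. Corollary~\ref{co:mad} gives global stability of the flop for all $\beta\le1/4$, whatever the number of leaves. For $\beta>1/2$, the two ends of an edge give $\cH^->1$, so stability fails for some undirected opinion graph.

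Stars are not special in this respect. If $G$ is grown by joining each new node to at most $m$ earlier nodes, as in preferential attachment, then $\mad(G)<2m$. The condition $\beta_0+2m\beta\le\delta$ therefore suffices in a uniform network of any size. In contrast, the SIS threshold tends to zero whenever the maximum degree diverges.

\subsection{A Single Innovator}
Let $\delta_i=\gamma_i=w_i^x=1$ and let the opinion graph be connected and undirected. Suppose that $\beta_{11}\ge N$ and that $\beta_{i1}\ge1$ for all $i\ne1$. If $1\in S$, node $1$ alone contributes at least $|S|$ to the numerator in \eqref{eq:C}. Otherwise every member of $S$ contributes at least one. Hence $\cC\ge1$, and the hit is globally stable however small the other rates $\beta_{ii}>0$ are. The condition of \cite{rpp} would require $\beta_{ii}>1$ at every node.

\section{Conclusion}
The nodewise conditions for global stability of the flop and the hit can be replaced by conditions on influence-weighted averages over groups. For exceptional products these are exact over the opinion graphs with given centralities, with subdivision allowed in the case of the flop. Open questions include the exact flop threshold when some $\gamma_i<1$, and whether $\cH<1$ suffices under symmetric switching.

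\section{Appendix}

We first reduce global stability to the absence of certain points, and then rule those points out. A point $z$ of the cube is a \emph{subsolution} if $F(z)\ge0$ and a \emph{supersolution} if $F(z)\le0$. The next two lemmas are standard in kind \cite{smith}, and the fixed point argument on a simplex is familiar from small-gain theory \cite{drw}. We include the proofs.

\begin{lemma}\label{le:mono}
Solutions of \eqref{eq:model} in the cube have the following properties.
\begin{enumerate}
\item[(i)] If $z(0)\le z'(0)$, then $z(t)\le z'(t)$ for $t\ge0$.
\item[(ii)] A solution starting at a subsolution (supersolution) is nondecreasing (nonincreasing), consists of subsolutions (supersolutions), and converges to an equilibrium.
\item[(iii)] For $t>0$, $z(0)\ne0_{2N}$ implies $z(t)\gg0_{2N}$, and $z(0)\ne1_{2N}$ implies $z(t)\ll1_{2N}$.
\end{enumerate}
\end{lemma}
\begin{proof}
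On the cube the Jacobian of $F$ is Metzler, that is, its off-diagonal entries are nonnegative. Both $z'-z$ and $\dot z$ therefore solve linear equations with bounded Metzler coefficient matrices. Such equations preserve nonnegativity, which gives (i) and (ii).

Let $k=\max_i(\delta_i+\Omega_i(1))$, $k'=\min_i\min\{\delta_i,\beta_{ii}\}$ and
\begin{equation*}
P=\begin{bmatrix}-kI&k'I\\W\Gamma&-(\cL+W)\end{bmatrix}.
\end{equation*}
Using $\beta_{ii}\le b_i\le\Omega_i(1)$ and $\gamma_i\le1$ in \eqref{eq:model}, we get
\begin{equation}\label{eq:P}
F(y)\ge Py,\qquad -F(1_{2N}-y)\ge Py
\end{equation}
for all $y$ in the cube. The matrix $P$ is Metzler and irreducible, so $e^{Pt}$ has positive entries for $t>0$. This gives (iii).
\end{proof}

\begin{lemma}\label{le:red}
If $(0,1)^{2N}$ contains no subsolution, the flop is globally stable. If the product is exceptional and $(0,1)^{2N}$ contains no supersolution, the hit is globally stable.
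\end{lemma}
\begin{proof}
Suppose that there is no interior subsolution. By Lemma~\ref{le:mono}(ii) and (iii), there is no subsolution outside $\{0_{2N},1_{2N}\}$.

Choose $c$ with $P+cI\ge I$ entrywise, and put $R(y)=cy-F(1_{2N}-y)$. Then $R(y)\ge y$ by \eqref{eq:P}. For $\epsilon\in(0,1)$, the map $y\mapsto\epsilon R(y)/\|R(y)\|_1$ sends the simplex $\{y\ge0:\|y\|_1=\epsilon\}$ continuously into itself. By Brouwer's theorem it has a fixed point $y$, and $F(1_{2N}-y)$ is then a scalar multiple of $y$. The point $z^\epsilon=1_{2N}-y$ is not a subsolution, so it is a supersolution.

The solution $z^\epsilon(t)$ from this point decreases to an equilibrium other than $1_{2N}$. Equilibria are subsolutions, so the limit is $0_{2N}$. Any solution with $z(0)\ne1_{2N}$ has $z(1)\ll1_{2N}$, and so $z(1)\le z^\epsilon$ for small $\epsilon$. It tends to $0_{2N}$ by Lemma~\ref{le:mono}(i). Finally, $z^\epsilon(t)\gg0_{2N}$, so the boxes $\{z:0_{2N}\le z\le z^\epsilon(t)\}$ are forward invariant neighborhoods of $0_{2N}$ in the cube. They shrink to $0_{2N}$, which proves Lyapunov stability.

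The second statement follows by the same argument in the variable $1_{2N}-z$, since \eqref{eq:P} is symmetric under this change.
\end{proof}

The opinion graph is eliminated by a well-known convexity inequality. Logarithmic versions of it underlie the network Lyapunov functions of \cite{gls}.

\begin{lemma}\label{le:avg}
Let $\pi\ge0_N$ satisfy $\pi^T\cL=0$. If $\psi$ is continuous and nondecreasing on an interval containing all $o_i$, then
\begin{equation*}
\sum_i\pi_i\psi(o_i)\sum_{j\ne i}w^o_{ij}(o_j-o_i)\le0 .
\end{equation*}
\end{lemma}
\begin{proof}
An antiderivative $\Psi$ of $\psi$ is convex, so $\psi(o_i)(o_j-o_i)\le\Psi(o_j)-\Psi(o_i)$. The sum is thus at most $-\pi^T\cL\,(\Psi(o_i))_i=0$.
\end{proof}

We will use two ways of rewriting the adoption equation:
\begin{align}
f_i&=b_i(o_i-x_i)+(b_i-\delta_i)\,x_i(1-o_i),\label{eq:id1}\\
f_i&=\delta_i(o_i-x_i)+(b_i-\delta_i)(1-x_i)\,o_i.\label{eq:id2}
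\end{align}
For $x\in[0,1]^N$, let $\xi\in\{0,1\}^N$ have independent entries with $\E\xi_i=x_i$. If $Q$ is \emph{multiaffine}, meaning affine in each variable separately, then $Q(x)=\E Q(\xi)$. Note that $r_i$ does not depend on $x_i$.

\begin{proof}[Proof of Theorem~\ref{th:flop}]
Suppose that $(x,o)\in(0,1)^{2N}$ is a subsolution. Dividing \eqref{eq:id1} by $b_i(1-o_i)$ and using $f_i\ge0$ gives
\begin{equation*}
\frac{x_i-o_i}{1-o_i}\le x_i\Big(1-\frac{\delta_i}{b_i(x)}\Big).
\end{equation*}
Subtract $(1-\gamma_i)x_i/(1-o_i)$ on the left and the smaller or equal number $(1-\gamma_i)x_i$ on the right. This yields
\begin{equation}\label{eq:node}
\frac{\gamma_ix_i-o_i}{1-o_i}\le\gamma_ix_i\Big(1-\frac1{r_i(x)}\Big).
\end{equation}
Now use $g_i\ge0$, Lemma~\ref{le:avg} with $\psi(s)=1/(1-s)$, and \eqref{eq:node}:
\begin{align*}
0\le\sum_i\frac{\pi_ig_i}{1-o_i}
&\le\sum_i\pi_iw_i^x\frac{\gamma_ix_i-o_i}{1-o_i}\\
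&\le\sum_i\mu_ix_i\Big(1-\frac1{r_i(x)}\Big).
\end{align*}
Hence $h(x)\ge1$, which is impossible if $\cH<1$.

Under Assumption~\ref{as:edge}, take $s>1$ with $sx\in(0,1)^N$. Then $r_i(sx)\ge r_i(x)$ for all $i$, with strict inequality for some $i$. So $h(sx)>h(x)\ge1$, which is impossible if $\cH\le1$. In both cases Lemma~\ref{le:red} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:bounds}]
We have $\cH^-=\max_Sh(1_S)\le\cH$. The bound on $\cA$ holds because $r_i(1_S)\le\gamma_i\Omega_i(1)/\delta_i$.

The function $\sum_i\mu_ix_i(r_i(x)-\cA)$ is multiaffine and nonpositive on $\{0,1\}^N$, so it is nonpositive on $[0,1]^N$. A weighted harmonic mean is at most the corresponding arithmetic mean. Therefore $\cH\le\cA$.

For $j\ne i$, let $\xi^j$ be $\xi$ with its $j$th entry set to one. Then $r_i(\xi)+c_i^*\ge r_i(\xi^j)$, and by independence
\begin{equation*}
x_j\,\E\frac1{r_i(\xi)+c_i^*}\le x_j\,\E\frac1{r_i(\xi^j)}=\E\frac{\xi_j}{r_i(\xi)} .
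\end{equation*}
Multiply by $c_{ij}$, sum over $j$, and add the inequality $a_i\E[1/(r_i(\xi)+c_i^*)]\le a_i\E[1/r_i(\xi)]$. The result is $r_i(x)\,\E[1/(r_i(\xi)+c_i^*)]\le1$. By the definition of $\cH^+$ and the independence of $\xi_i$ and $r_i(\xi)$,
\begin{equation*}
\sum_i\mu_ix_i\le\cH^+\,\E\sum_i\frac{\mu_i\xi_i}{r_i(\xi)+c_i^*}\le\cH^+\sum_i\frac{\mu_ix_i}{r_i(x)} .
\end{equation*}
Thus $\cH\le\cH^+$.

Now suppose that $\mu_ic_{ij}=\mu_jc_{ji}$, and let $S$ attain $\cA$. The matrix $M=\Gamma D^{-1}B$ is self-adjoint for the inner product with weights $\mu_i$. Hence
\begin{equation*}
\cA\,\mu(S)=\langle1_S,M1_S\rangle_\mu\le\rho(M)\,\mu(S).
\end{equation*}
For the factor two we use the usual argument for densest subgraphs, as in \cite{ct}. Deleting $i$ from $S$ lowers the numerator of $\cA$ by $\mu_i(2r_i(1_S)-a_i)$. By maximality this is at least $\cA\mu_i$. So $r_i(1_S)\ge\cA/2$ for all $i\in S$, and $\cH^-\ge h(1_S)\ge\cA/2$.
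\end{proof}

Both converses use opinion graphs in which one group is tightly coupled and almost isolated.

\begin{lemma}\label{le:cons}
Let the product be exceptional and let $S\ne\emptyset$.
\begin{enumerate}
\item[(i)] If $\sum_{i\in S}\mu_i/r_i(1_S)<\mu(S)$, then some compatible opinion graph admits a subsolution $z\ne0_{2N}$ with $z\ll1_{2N}$.
\item[(ii)] If $\sum_{i\in S}\mu_ir_i(1_{S^c})<\mu(S)$, then some compatible opinion graph admits a supersolution $z\ne1_{2N}$ with $z\gg0_{2N}$.
\end{enumerate}
If $\pi=1_N$, the graph can be taken undirected.
\end{lemma}
\begin{proof}
For $i\ne j$, let $w^o_{ij}=Kw_i^x\mu_j$ if $i,j\in S$, and $w^o_{ij}=\epsilon w_i^x\mu_j$ otherwise, where $K,\epsilon>0$. Then $\pi_iw^o_{ij}=\pi_jw^o_{ji}>0$. So the graph is compatible, and it is undirected if $\pi=1_N$.

For $i\in S$, put $q_i=1/r_i(1_S)$ in case (i) and $q_i=r_i(1_{S^c})$ in case (ii). The $\mu$-weighted mean $\bar q$ of these numbers is less than one. Set
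\begin{equation*}
\eta=\frac{1-\bar q}2,\qquad u_i=q_i+\eta,\qquad v_i=1+\frac{q_i-\bar q}{K\mu(S)} .
\end{equation*}
Then
\begin{equation*}
E_i:=K\sum_{j\in S}\mu_j(v_i-v_j)+v_i-u_i=v_i-\bar q-\eta .
\end{equation*}
As $K\to\infty$, we have $v_i\to1$, $E_i\to\eta$ and $u_i-q_iv_i\to\eta$. Fix $K$ so large that all these quantities are positive.

In case (i), take $x_i=1-su_i$ and $o_i=1-sv_i$ on $S$, and $x_i=o_i=0$ elsewhere. Outside $S$ we have $f_i=0$ and $g_i\ge0$. On $S$,
\begin{align*}
f_i&=s\,b_i(1_S)(u_i-q_iv_i)+O(s^2),\\
g_i&=s\,w_i^xE_i+O(\epsilon).
\end{align*}
Choosing first $s>0$ and then $\epsilon$ small gives the subsolution.

In case (ii), take $x_i=su_i$ and $o_i=sv_i$ on $S$, and $x_i=o_i=1$ elsewhere. Outside $S$ we have $f_i=0$ and $g_i\le0$. On $S$,
\begin{align*}
f_i&=-s\,\delta_i(u_i-q_iv_i)+O(s^2),\\
g_i&=-s\,w_i^xE_i+O(\epsilon).
\end{align*}
The same order of choices gives the supersolution.
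\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
(a) Lemma~\ref{le:cons}(i) provides a subsolution $z$. By Lemma~\ref{le:mono}, the box of states above $z$ is forward invariant. This box is closed, has nonempty interior, and does not contain $0_{2N}$.

(b) Given an adoption vector of a subdivision, let $x_i$ be its mean over the copies of $i$. Every copy of $i$ then has adoption ratio $r_i(x)$, so the harmonic mean \eqref{eq:H} of the subdivision equals $h(x)$. Hence $\cH$ is unchanged by subdivision, and sufficiency follows from Theorem~\ref{th:flop}.

If $\cH>1$, choose a rational $x$ with $h(x)>1$, and an $m$ for which every $mx_i$ is an integer. In the $m$-fold subdivision, let $S$ contain $mx_i$ copies of each node $i$. Its harmonic mean is $h(x)>1$, so (a) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hit}]
If $\cC<1$, Lemma~\ref{le:cons}(ii) provides a supersolution. The box of states below it is forward invariant, has nonempty interior, and does not contain the hit.

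Now let $\cC\ge1$ and define
\begin{equation*}
Q(x)=\sum_i\mu_i(1-x_i)(r_i(x)-1).
\end{equation*}
This function is multiaffine, and $Q(1_{S^c})\ge0$ for every $S$. The coefficient of $x_ix_j$ is $-(\mu_ic_{ij}+\mu_jc_{ji})$. By Assumption~\ref{as:edge}, $Q$ is therefore not identically zero, so it is positive at some vertex. Consequently $Q(x)=\E Q(\xi)>0$ on $(0,1)^N$.

Suppose that $(x,o)\in(0,1)^{2N}$ is a supersolution. By \eqref{eq:id2}, $f_i\le0$ gives $(1-x_i)(r_i(x)-1)\le(x_i-o_i)/o_i$. Lemma~\ref{le:avg} with $\psi(s)=-1/s$ then yields
\begin{equation*}
0\ge\sum_i\frac{\pi_ig_i}{o_i}\ge\sum_i\mu_i\frac{x_i-o_i}{o_i}\ge Q(x),
\end{equation*}
a contradiction. Lemma~\ref{le:red} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:np}]
Let $\operatorname{cut}(S)=\sum_{i\in S,\,j\notin S}\mu_ic_{ij}$. The conditions $\cA\le1$ and $\cC\ge1$ say, respectively, that
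\begin{align*}
\operatorname{cut}(S)+\sum_{i\in S}\mu_i(1-r_i(1_N))&\ge0,\\
\operatorname{cut}(S)+\sum_{i\in S}\mu_i(a_i-1)&\ge0
\end{align*}
for all $S$. Minimizing a directed cut function plus an additive function is a minimum cut problem \cite{pr}.

For hardness we reduce from the NP-complete problem of deciding whether a graph on $n$ vertices has an independent set of size $k$, where $1\le k\le n$. Introduce a variable $x_j$ for each vertex. Consider the following linear forms $y_\ell(x)$: the form $x_j$ for each vertex, the form $x_j+x_{j'}$ for each edge, and the form $k^{-1}\sum_jx_j$.

Create a node for each vertex $j$, with $r_j\equiv1/2$ and $\mu_j=\frac13\sum_\ell\partial y_\ell/\partial x_j$. Create a node for each form $\ell$, with adoption level $\zeta_\ell$, ratio $r_\ell=\frac34(1+y_\ell)$ and $\mu_\ell=1$. These data are realized with $\delta_i=\gamma_i=\pi_i=1$ and $w_i^x=\mu_i$. The sum $\Phi$ of $\mu_ix_i(1-1/r_i)$ over all nodes of both kinds is
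\begin{equation}\label{eq:Phi}
\Phi=-\frac13\sum_\ell\Big[\zeta_\ell\frac{(1-y_\ell)^2}{1+y_\ell}+(1-\zeta_\ell)y_\ell\Big].
\end{equation}
If $U$ is an independent set of size $k$, then $x=1_U$ and $\zeta_\ell=y_\ell\in\{0,1\}$ give $\Phi=0$. So $\cH^-\ge1$.

Suppose that there is no such set, and let $\eta=(30n)^{-2}$. We claim that $\Phi\le-\eta$ whenever some adoption level equals one. If not, every bracket in \eqref{eq:Phi} is below $3\eta$. For each $\ell$, either $y_\ell<3\eta$ or $(1-y_\ell)^2<3\eta(1+y_\ell)$, and the latter forces $y_\ell<2$. So each $y_\ell$ is within $3\sqrt\eta=1/(10n)$ of $\{0,1\}$.

The edge forms now show that $U=\{j:x_j>1/2\}$ is independent. The last form shows that $|U|$ is within $1/5$ of $\{0,k\}$. Hence $U$ is empty and every $y_\ell\le1/5$. The level that equals one must be some $\zeta_\ell$, and its bracket is at least $8/15$. This contradiction proves the claim.

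Scaling up the adoption vector does not decrease $h$, so $\cH$ is a supremum over points with some level equal to one. With $\bar\mu=\sum_i\mu_i$, the claim gives $\cH\le\bar\mu/(\bar\mu+\eta)$. Finally, divide every $\delta_i$ by $1+\eta/\bar\mu$. Then $\cH^->1$ if the independent set exists, and $\cH\le1$ otherwise. Theorems~\ref{th:flop} and~\ref{th:conv}(a) give both hardness statements.
\end{proof}

It remains to treat time-varying opinion weights.

\begin{proof}[Proof of Theorem~\ref{th:dir}]
(a) Let $\lambda=\max_i\Omega_i(\tau)/\delta_i<1$, fix $\kappa\in(\lambda,1)$, and put
\begin{equation*}
\nu=\min_i\min\{\delta_i(\kappa-\lambda),\,w_i^x(1-\kappa)\}.
\end{equation*}
Define scalar functions $X(t)$ and $O(t)$ by
\begin{equation*}
\frac{X}{1-X}=\kappa\,\frac{O}{1-O}=\frac{\sigma}{1-\sigma}\,e^{-\nu t}.
\end{equation*}
Then $X\le\tau$, $X\le O$ and $X(1-O)=\kappa(1-X)O$. At $\bar z=(X1_N,O1_N)$ the consensus terms vanish, whatever the weights, and
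\begin{align*}
f_i&\le-\delta_i(\kappa-\lambda)(1-X)O\le-\nu X(1-X)=\dot X,\\
g_i&\le-w_i^x(1-\kappa)(1-X)O\le-\nu O(1-O)=\dot O .
\end{align*}
Thus $e=\bar z-z$ satisfies $e(0)\ge0$ and $\dot e\ge J(t)e$ almost everywhere, for a bounded Metzler matrix $J(t)$. It follows that $z\le\bar z$, and so
\begin{equation*}
\|z(t)\|_\infty\le\frac{\sigma}{\kappa(1-\sigma)}\,e^{-\nu t}.
\end{equation*}
Letting $\sigma$ be small gives exponential stability.

(b) Put $\hat z=1_{2N}-z$ and $\lambda=\max_i\delta_i/\Omega_i(\tau)<1$. The opinion equation keeps its form in the new variables. Wherever $\hat x\le(1-\tau)1_N$,
\begin{equation*}
\dot{\hat x}_i\le\Omega_i(\tau)\big[-\hat x_i(1-\hat o_i)+\lambda(1-\hat x_i)\hat o_i\big].
\end{equation*}
The comparison in (a) now applies with $\Omega_i(\tau)$ in place of $\delta_i$ and $1-\sigma$ in place of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undir}]
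There are finitely many inequalities in \eqref{eq:ST}. So there is $\epsilon>0$ such that
\begin{equation}\label{eq:bil}
\sum_iw_i^xo_i\Big(\frac{b_i(x)}{\delta_i}-1\Big)\le\sum_iw_i^x\big[\theta(x_i-o_i)-\epsilon o_i\big]
\end{equation}
at every vertex $(x,o)=(1_T,1_S)$, including those with $S=\emptyset$. Both sides are multiaffine, so \eqref{eq:bil} holds on the whole cube. Define
\begin{equation*}
V=\sum_i\Big[-\log(1-o_i)-\theta o_i-\frac{w_i^x}{\delta_i}\log(1-x_i)\Big].
\end{equation*}
This function is positive definite on $[0,1)^{2N}$, and its sublevel sets are compact subsets of that domain.

The function $\psi(s)=1/(1-s)-\theta$ is positive and increasing. Apply Lemma~\ref{le:avg} with $\pi=1_N$ and the weights $p_{ij}(t)$, and use $\gamma_i\le1$ and \eqref{eq:id2}. For almost every $t$,
\begin{align*}
\dot V&\le\sum_iw_i^x\Big[\psi(o_i)(x_i-o_i)+\frac{o_i-x_i}{1-x_i}+o_i\Big(\frac{b_i}{\delta_i}-1\Big)\Big]\\
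&\le-\sum_iw_i^x\Big[\frac{(x_i-o_i)^2}{(1-x_i)(1-o_i)}+\epsilon o_i\Big],
\end{align*}
where the second step uses \eqref{eq:bil}. The last expression is negative definite and does not depend on the weights $p_{ij}(t)$. Lyapunov's theorem gives uniform asymptotic stability on $[0,1)^{2N}$.

Finally, consider a uniform network, and let $e(U)$ count the edges of $G$ inside $U$. The number of adjacent ordered pairs in $S\times T$ is at most
\begin{equation*}
e(S\cup T)+e(S\cap T)\le\tfrac12\mad(G)\,(|S|+|T|).
\end{equation*}
With $\theta=\beta\mad(G)/(2\delta)$, condition \eqref{eq:ST} therefore follows from $\beta_0/\delta+2\theta<1$.
\end{proof}

\end{document}
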